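\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\LOSS}{LOSS}

\title[Martingale networks that never get worse]{Depth-free concentration and optimal number of layers for martingale networks that never get worse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

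\begin{abstract}
We study stochastic deep neural networks whose layers form a martingale in $\R^p$ with increments of norm at most $M$. If the error never increases from one layer to the next, then the root mean squared error falls by at most $40M$, whatever the depth and the width. For any martingale with such increments, the probability of covering a distance $Mt$ without ever receding from the point of arrival is at most $2^{C_\varepsilon\sqrt p-(1-\varepsilon)t}$; the order $\sqrt p$ and the base $2$ are optimal. We find, up to universal constants, the largest mean square displacement of a network whose error never increases. As a function of the initial error $R$, it is of order $1$ for $p=1$, of order $\log R$ for $p=2$, and of order $R$ for each $p\geq3$. We also bound the number of layers that matter, and show that our bounds are attained by ReLU networks.
\end{abstract}

\maketitle

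\section{Introduction}

A stochastic deep neural network (SDNN) of constant width $p$ turns its input into a random path $\nu_0,\nu_1,\ldots,\nu_L$ in $\R^p$. Caprio and Mukherjee \cite{cm} study this path under two hypotheses. To obtain concentration, they suppose that it is a martingale, possibly in a weak sense, with increments bounded by $M$ \cite[Appendix A]{cm}. The resulting bounds deteriorate with $L$, and are recommended only for shallow networks. To illustrate how the depth can be chosen by optimal stopping, they suppose that deeper is better: the distance from $\nu_l$ to the correct response $Y$ is nonincreasing in $l$ \cite[Section 3]{cm}. They conjecture that the optimal depth is usually small.

The two hypotheses are not used together in \cite{cm}, and they pull in opposite directions. A martingale has no preferred direction, while the second hypothesis requires every step to point towards $Y$. If $Y$ is deterministic, only a constant path satisfies both. If $Y$ is random, there are nontrivial examples of every depth. For instance, $Y$ may be a random point of a Cantor set whose digits are discovered one layer at a time (Example \ref{ex_cantor}).

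This leads to the question that we answer here. \emph{How far can a martingale travel if it never moves away from a random target?}

\subsection{Previous work}
The concentration bounds of \cite[Appendix A]{cm} come from Hayes \cite{hayes}; see also \cite{ks,pinelis}. They are free of the dimension, and they confine $\nu_L$ to a ball whose radius has order $M\sqrt L$. Time-uniform inequalities such as those of \cite{wwr} replace $L$ with the accumulated variance, but do not bound that variance. Our inequalities depend on the dimension, and on neither the depth nor the accumulated variance.

In machine learning, the requirement that predictions improve with depth for every data point is called conditional monotonicity \cite{jazbec}, and its failure is known as overthinking \cite{kaya}. Both papers observe such failures empirically and propose remedies. In optimization, a sequence that never recedes from a target is called Fej\'er monotone. The stochastic theory \cite{cp,npp} concerns decrease in conditional mean towards deterministic targets. That decrease is produced by a drift, which martingales lack.

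The closest geometric results concern self-contracted curves, that is, curves that never recede from any of their own later points. Their length is at most a dimensional constant times their diameter \cite{mp,dddl}. The constants in these works are at least exponential in $p$. For gradient descent, \cite{gbr} obtains the constant $2^{O(p\log p)}$ for convex objectives, and the sharp order $\sqrt p$ for separable ones. We obtain the order $\sqrt p$ for the expected length of every self-contracted martingale. We are not aware of earlier work on martingales that are pathwise Fej\'er monotone with respect to a random point.

Our proofs borrow several ideas. The main estimate combines Burkholder's weak type inequality \cite{burk,cox} with the trace potential from the analysis of AdaGrad \cite{dhs}, which we run backwards in time. We pass from means to tails by conditioning on an event and paying its entropy, as in \cite{marton}. In the plane we use a volume argument of the kind familiar from cutting plane methods \cite{grun}.

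\subsection{Contributions}
We summarize our results in three informal propositions. The first says that a martingale can approach a point monotonically over about $\sqrt p$ step lengths at no cost, and that much longer approaches are as rare as runs of heads.

\begin{proposition}\label{inf1}
A martingale in $\R^p$ with increments bounded by $M$ covers a distance $Mt\gg M\sqrt p$ monotonically with probability at most $2^{-(1-o(1))t}$. If its error never increases, its root mean squared error falls by at most $40M$.
\end{proposition}

The precise statements are Theorems \ref{thm_mean}, \ref{thm_tail} and \ref{thm_run}. They apply to all martingales with bounded increments. When the layers are posterior means of $Y$, they give a concentration inequality in which $\sqrt p$ takes the place of $\sqrt L$ (Corollary \ref{cor_conc}).

A network can also move without improving, by circling around its target. How much room there is for this depends on the width.

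\begin{proposition}\label{inf2}
Consider martingale networks of fixed width $p$ and arbitrary depth, with bounded increments, whose error is at most $R$ and never increases. Their largest mean square displacement has order $1$ if $p=1$, order $\log R$ if $p=2$, and order $R$ if $p\geq 3$.
\end{proposition}

Theorem \ref{thm_width} gives the joint dependence on $p$, $R$ and $L$. We then turn to the conjecture that few layers suffice.

\begin{proposition}\label{inf3}
Suppose that both hypotheses hold. If the layers are posterior means, then on average only $O(p\log(M/\eta))$ of them move the output by more than $\eta\le M/2$. If the initial error is much larger than $M\sqrt p$, then for the utility proposed in \cite{cm} the optimal depth is one with high probability.
\end{proposition}

The exact assumptions are in Theorem \ref{thm_layers} and Proposition \ref{prop_stop}. These results concern martingales in the usual sense. For networks with independent layers this is equivalent to the weak martingale property considered in \cite{cm}. In general it is not, and for weak martingales of width one we show that the largest mean square displacement has order $L^{2/3}$ (Theorem \ref{thm_weak}).

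Section \ref{sec_conc} contains the concentration inequalities, and section \ref{sec_layers} the results on the number of layers. Section \ref{sec_relu} treats ReLU networks, and section \ref{sec_concl} concludes. The appendices cover weak martingales, the technical tools, and all the proofs.

\subsection{Notation}
We write $\nu_l\in\R^p$ for the output of layer $l$, denoted by $\nu^{(l)}(X)$ in \cite{cm}, and $\bnu=(\nu_l)_{l=0}^L$. The input $\nu_0$ may be random. The response $Y\in\R^p$ is any random vector on the same probability space; it may depend on the whole path. With $\|\cdot\|$ the Euclidean norm, put
\[
D_l=\nu_l-\nu_{l-1},\qquad r_l=\|Y-\nu_l\|,\qquad \LOSS(l)=r_l^2/p,\qquad
\Mon=\{r_0\geq r_1\geq\cdots\geq r_L\}.
\]
The network is \emph{$M$-smooth} if $\|D_l\|\leq M$ for all $l$, and \emph{monotone} if $P(\Mon)=1$. It is a \emph{martingale} if $\bnu$ is a martingale for some filtration $(\F_l)$. This refers to the outputs themselves and not to their centered versions, since a deterministic drift can improve without limit. The network is \emph{calibrated} if $\nu_l=\E[Y\mid\F_l]$ for all $l$. When $Y-\nu_0$ is square integrable, $\Sigma$ denotes its covariance matrix.

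The letters $c,C$ denote positive universal constants that may change from line to line, and $C_\varepsilon$ depends only on $\varepsilon$. We write $u\asymp v$ if $cv\leq u\leq Cv$. The variables $\xi,\xi_j,\xi_{ij}$ are independent fair signs.

\section{Concentration inequalities}\label{sec_conc}

\subsection{Error reduction and monotone runs}
We begin with the examples against which the results should be measured.

\begin{example}\label{ex_cantor}
(a) Let $e_1,\ldots,e_p$ be an orthonormal basis, let $\sigma_i\geq0$, and put $\nu_l=\sum_{i\leq l}\sigma_i\xi_ie_i$ and $Y=\nu_p$. This network is calibrated and monotone, and its path has length $\tr\Sigma^{1/2}$. If all $\sigma_i=M$, it covers the distance $M\sqrt p$.

(b) Let the $i$-th coordinate of $Y$ be $M\sum_{j=0}^{k-1}3^{-j}\xi_{ij}$. Reveal the $L=pk$ signs one at a time, those with smaller $j$ first, and let $\nu_l$ be the conditional mean of $Y$. After each step, the unrevealed part of the coordinate that moved is at most half of that step. Hence the network is monotone.
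\end{example}

Our first result bounds the displacement and the error reduction together. It does not assume monotonicity, but measures its failure by
\[
N=\E\sum_{l=1}^L\bigl(r_l^2-r_{l-1}^2\bigr)_+ .
\]

\begin{theorem}\label{thm_mean}
If $\bnu$ is an $M$-smooth martingale and $\E r_0^2<\infty$, then
\begin{equation}\label{eq_mean}
\E\|\nu_L-\nu_0\|^2+\E\bigl[r_0^2-r_L^2\bigr]\leq 40M\tr\Sigma^{1/2}+8\sqrt{MN\tr\Sigma^{1/2}}.
\end{equation}
In particular, if the network is monotone, then
\begin{equation}\label{eq_rmse}
\sqrt{\E\LOSS(0)}-\sqrt{\E\LOSS(L)}\leq 40M .
\end{equation}
\end{theorem}

Example \ref{ex_cantor}(a) shows that $40$ cannot be replaced by a number below $1$ in \eqref{eq_rmse}. The last term of \eqref{eq_mean} has the right order as well. Let $p$ divide $L$, let $\bnu$ add fair signs to the coordinates in cyclic order, and let $Y=\nu_L$. Then $\tr\Sigma^{1/2}=\sqrt{pL}$ and $N\leq 2L\sqrt{L/p}$, so both sides have order $L$.

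The next result is the corresponding tail bound. Monotonicity now appears only inside the event.

\begin{theorem}\label{thm_tail}
If $\bnu$ is an $M$-smooth martingale, then for all $R,u>0$,
\[
P\Bigl(\Mon,\ r_0\leq R,\ r_0^2-r_L^2+\sum_{l=1}^L\|D_l\|^2\geq u\Bigr)\leq 2^{\,C\sqrt p-u/(4MR)}.
\]
\end{theorem}

When the target lies on the path, we can find the exact exponential rate.

\begin{definition}
Layer $l$ \emph{ends a monotone run} if $\|\nu_l-\nu_j\|$ is nonincreasing in $j\in\{0,\ldots,l\}$. We denote by $\rho$ the largest value of $\|\nu_l-\nu_0\|$ over all such $l$.
\end{definition}

\begin{theorem}\label{thm_run}
If $\bnu$ is an $M$-smooth martingale, then for all $\varepsilon\in(0,1)$ and $t>0$,
\[
P(\rho\geq Mt)\leq 2^{\,C_\varepsilon\sqrt p-(1-\varepsilon)t}.
\]
\end{theorem}

Both terms in the exponent are needed. Example \ref{ex_cantor}(a) has $\rho=M\sqrt p$ surely. A simple random walk with steps $\pm M$ has $P(\rho\geq Mt)\geq2^{-t}$ for all integers $t\leq L$.

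\begin{corollary}\label{cor_conc}
If the network is calibrated and monotone, then almost surely every layer ends a monotone run. If it is also $M$-smooth, then $\E\|\nu_L-\nu_0\|^2\leq400M^2p$ and, for all $\varepsilon\in(0,1)$ and $t>0$,
\[
P\Bigl(\max_{l\leq L}\|\nu_l-\nu_0\|\geq Mt\Bigr)\leq 2^{\,C_\varepsilon\sqrt p-(1-\varepsilon)t}.
\]
\end{corollary}

When $\nu_0$ is deterministic it equals $\E\nu_l$. All the layers then lie simultaneously within $O(M\sqrt p)$ of their mean with high probability, however deep the network is.

\subsection{The role of the width}
Without calibration the displacement can be much larger than $M\sqrt p$, even if $Y$ takes only two values.

\begin{example}\label{ex_circle}
Identify $\R^3$ with $\mathbb C\times\R$. Fix $r\geq1$, put $q=2/(r+2)$, and choose $\phi$ with $|e^{i\phi}-1|=1/r$. Start at $(r,0)$. From a point $(r\omega,0)$ with $|\omega|=1$, move
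\begin{itemize}
\item to each of the points $(r\omega e^{\pm i\phi},0)$ with probability $(1-q)/2$;
\item to each of the points $((r+\frac14)\omega,\pm\frac12)$ with probability $q/2$, and then stay there.
\end{itemize}
The mean increment is $(\frac q4-\frac{1-q}{2r})(\omega,0)=0$, so this is a $1$-smooth martingale. Let $Y=(0,-r)$ if the path has left the circle downwards by time $L$, and $Y=(0,r)$ otherwise. The squared error equals $2r^2$ on the circle, and $2r^2-\frac r2+\frac5{16}<2r^2$ after leaving it. So the network is monotone, and
\[
\E\|\nu_L-\nu_0\|^2\geq\tfrac5{16}\sum_{l=0}^{L-1}(1-q)^l\geq c\min\{L,r\}.
\]
\end{example}

Nothing comparable can be done with fewer than three coordinates. Let $V(p,R,L)$ be the supremum of $\E\|\nu_L-\nu_0\|^2$ over all monotone $1$-smooth martingale networks of width $p$ and depth $L$ with $r_0\leq R$ almost surely.

\begin{theorem}\label{thm_width}
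For all $p,L\geq1$ and $R\geq2$,
\[
V(p,R,L)\asymp
\begin{cases}
1 & \text{if } p=1,\\
\min\{L,\ \log R\} & \text{if } p=2,\\
\min\{L,\ R^2,\ R\sqrt p\,\} & \text{if } p\geq3.
\end{cases}
\]
\end{theorem}

\section{Optimal number of layers}\label{sec_layers}

A martingale can stand still for as long as it likes, so the two hypotheses cannot bound $L$ itself. They do bound the number of layers at which something happens.

\begin{theorem}\label{thm_layers}
Suppose that the network is calibrated and monotone, and that $\E\|Y\|^2<\infty$. Then
\begin{itemize}
\item[(i)] $\E\sum_l\|D_l\|\leq20\tr\Sigma^{1/2}\leq20\sqrt{p\,\E r_0^2}$;
\item[(ii)] $\E\sum_l\|D_l\|^2\,\ind\{\|D_l\|\leq\eta\}\leq400\,p\,\eta^2$ for every $\eta>0$;
\item[(iii)] if the network is $M$-smooth and $0<\eta<M$, then
\[
\E\,\#\{l:\|D_l\|>\eta\}\leq1600\,p\,\lceil\log_2(M/\eta)\rceil .
\]
\end{itemize}
\end{theorem}

With $Y=\nu_L$, part (i) applies to every square integrable self-contracted martingale. By Example \ref{ex_cantor}(a), it is sharp up to the factor $20$ for every covariance matrix. For large $k$, Example \ref{ex_cantor}(b) has $p$ increments with norm in $(\eta/3,\eta]$ and $p\lceil\log_3(M/\eta)\rceil$ larger ones. So (ii) and (iii) are also sharp up to constants.

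In a calibrated network $\E[r_{l-1}^2-r_l^2\mid\F_l]=\|D_l\|^2$. Therefore all the layers not counted in (iii) together lower the expected loss by at most $400\eta^2$.

We now consider the utility used as the running example in \cite[Section 3]{cm}. Up to a constant factor it is
\[
\gamma^{(l)}=\frac1{r_l^2\sqrt l},\qquad 1\leq l\leq L .
\]

\begin{proposition}\label{prop_stop}
Let the network be a monotone $M$-smooth martingale with $R/2\leq r_0\leq R$ and $r_L\geq\eta>0$ almost surely. If a random depth $\tau\in\{1,\ldots,L\}$ satisfies $\E\gamma^{(\tau)}\geq\E\gamma^{(1)}$, then
\[
P(\tau>1)\leq18\,(R/\eta)^2\,2^{\,C\sqrt p-R/(64M)} .
\]
\end{proposition}

This covers the optimal stopping time that \cite{cm} constructs by backward induction, and also the best depth chosen in hindsight. The floor $\eta$ keeps the utility bounded. Thus the conjecture of \cite{cm} holds in a strong form for this utility once $R/M$ is large compared with $\sqrt p+\log(R/\eta)$.

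\section{Application: stochastic networks with ReLU activations}\label{sec_relu}

The feedforward networks of \cite[Section 4]{cm} include those of the form
\begin{equation}\label{eq_relu}
\nu_l=\max\{A^{(l)}\nu_{l-1}+b^{(l)},0\},
\end{equation}
where the maximum is taken coordinatewise, the $A^{(l)}$ are random integer matrices, and the $b^{(l)}$ are random vectors. The parameters of different layers may be correlated.

Suppose first that the parameters of each layer are independent of the input and of the earlier parameters. Then $\bnu$ is a Markov chain. It is a martingale as soon as $\E[\nu_l\mid\nu_{l-1}]=\nu_{l-1}$, so our results apply to it under the weak martingale hypothesis of \cite{cm}. If correlations are allowed, all our examples occur among the networks \eqref{eq_relu}.

\begin{proposition}\label{prop_relu}
After translation by a deterministic vector, every bounded random path in $\R^p$ is the sequence of layers of a network \eqref{eq_relu} of width $p$ with bounded parameters.
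\end{proposition}

Translating $Y$ by the same vector leaves all the $D_l$ and $r_l$ unchanged. Hence the orders in Theorems \ref{thm_mean}, \ref{thm_run}, \ref{thm_width} and \ref{thm_layers} cannot be improved within this class.

\section{Conclusion}\label{sec_concl}

Once the martingale hypothesis is combined with the assumption that deeper is better, additional depth is of little use. The root mean squared error falls by no more than a fixed multiple of one step. Posterior means concentrate at the scale $M\sqrt p$, and on average they use $O(p)$ layers for each dyadic step size. General networks can wander further, by an amount whose order changes at widths two and three. We have not determined the best constants in Theorems \ref{thm_mean} and \ref{thm_layers}. For weak martingales, the cases of larger width and of a deterministic input remain open.

\begin{thebibliography}{99}
\bibitem{berman} J. Berman. An example of a weak martingale. \emph{Ann. Probab.} 4 (1976), 107--108.
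\bibitem{burk} D. L. Burkholder. Martingale transforms. \emph{Ann. Math. Statist.} 37 (1966), 1494--1504.
\bibitem{cm} M. Caprio and S. Mukherjee. Concentration inequalities and optimal number of layers for stochastic deep neural networks. arXiv:2206.11241.
\bibitem{cp} P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. \emph{SIAM J. Optim.} 25 (2015), 1221--1248.
\bibitem{cox} D. C. Cox. The best constant in Burkholder's weak-$L^1$ inequality for the martingale square function. \emph{Proc. Amer. Math. Soc.} 85 (1982), 427--433.
\bibitem{dddl} A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.} 25 (2015), 1211--1239.
\bibitem{dhs} J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12 (2011), 2121--2159.
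\bibitem{grun} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10 (1960), 1257--1261.
\bibitem{gbr} C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.} 22 (2021). arXiv:1908.01089.
\bibitem{hayes} T. P. Hayes. A large-deviation inequality for vector-valued martingales. Manuscript, 2005.
\bibitem{jazbec} M. Jazbec, J. U. Allingham, D. Zhang, and E. Nalisnick. Towards anytime classification in early-exit architectures by enforcing conditional monotonicity. \emph{NeurIPS}, 2023. arXiv:2306.02652.
\bibitem{ks} O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. \emph{Probab. Theory Related Fields} 88 (1991), 215--247.
\bibitem{kaya} Y. Kaya, S. Hong, and T. Dumitras. Shallow-deep networks: understanding and mitigating network overthinking. \emph{ICML}, 2019.
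\bibitem{mp} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata} 38 (1991), 211--227.
\bibitem{marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32 (1986), 445--446.
\bibitem{nara} S. Narayanan. Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.
\bibitem{nelson} P. I. Nelson. A class of orthogonal series related to martingales. \emph{Ann. Math. Statist.} 41 (1970), 1684--1694.
\bibitem{npp} M. Neri, N. Pischke, and T. Powell. Generalized fluctuation bounds for stochastic algorithms in the presence of compactness. arXiv:2602.22741.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994), 1679--1706.
\bibitem{wwr} J. Whitehouse, Z. S. Wu, and A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100.
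\end{thebibliography}

\appendix

\section{Weak martingales}\label{app_weak}

An integrable sequence is a \emph{weak martingale} if $\E[\nu_t\mid\nu_s]=\nu_s$ for all $s<t$ \cite{nelson,berman}. We continue to allow a random input, whereas \cite{hayes} and \cite[Appendix A]{cm} set $\nu_0=0$. Hayes's inequality does not distinguish weak martingales from martingales, but monotonicity does.

\begin{theorem}\label{thm_weak}
The supremum of $\E(\nu_L-\nu_0)^2$ over all monotone $1$-smooth weak martingale networks of width one is $\asymp L^{2/3}$.
\end{theorem}

For martingales the same supremum is bounded, as the proof of Theorem \ref{thm_width} shows. For the lower bound we shift a path by a random time and cancel its correlations by mixing in other paths. This pattern was used for pairwise independent walks in \cite{nara}.

\section{Square functions, traces, and skeletons}\label{app_tools}

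We use two known facts. The first is Burkholder's inequality \cite{burk}: for every real martingale $(f_j)_{j=0}^n$ and every $\lambda>0$,
\begin{equation}\label{eq_burk}
\lambda\,P\Bigl(\sum_{j=1}^n(f_j-f_{j-1})^2>\lambda^2\Bigr)\leq2\,\E|f_n| .
\end{equation}
By \cite{cox}, this holds even with $\sqrt e$ in place of $2$. The second is that $S\mapsto\tr S^{1/2}$ is increasing and concave on positive semidefinite $p\times p$ matrices. Its gradient at a positive definite $S$ is $\frac12S^{-1/2}$, and $\tr S^{1/2}\leq\sqrt{p\tr S}$.

Monotonicity enters through the quantities
\begin{equation}\label{eq_a}
a_l:=\langle Y-\nu_{l-1},D_l\rangle=\tfrac12\bigl(r_{l-1}^2-r_l^2+\|D_l\|^2\bigr).
\end{equation}
The event $\Mon$ says that $a_l\geq\frac12\|D_l\|^2$ for all $l$. After step $l$, the conditional expectations of $a_l$ in a monotone network form a nonnegative martingale. By \eqref{eq_burk}, the posterior mean of $Y$ is then unlikely to vary much in the direction $D_l$. Each step thus uses up a direction, and the next lemma accounts for the directions used.

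\begin{lemma}\label{lem_core}
Let $(\F_l)_{l=0}^L$ be a filtration and $Y$ a square integrable random vector in $\R^p$. Put $Y_l=\E[Y\mid\F_l]$ and $\Delta_l=Y_l-Y_{l-1}$. For $1\leq l\leq L$, let $W_l\in\R^p$ and $z_l\in\R$ be $\F_l$-measurable, with $z_l$ integrable and $\|W_l\|\leq m$ for a constant $m>0$. Define
\[
A=\E\sum_l|\langle Y,W_l\rangle-z_l|,\quad
B=\E\sum_l|\langle\Delta_l,W_l\rangle|,\quad
T=\tr\Bigl(\E\sum_l\ind\{W_l\neq0\}\Delta_l\Delta_l^\top\Bigr)^{1/2}.
\]
Then $B^2\leq4mT(B+4A)$.
\end{lemma}

The matrix under the square root is dominated by the covariance matrix of $Y$. The $W_l$ need not be martingale differences, so the lemma can also be applied after conditioning on an event. This gives the following.

\begin{lemma}\label{lem_event}
Let $\bnu$ be a $1$-smooth martingale. Let $R,x>0$, $\kappa\in(0,1]$ and $R_1,\ldots,R_L\in[\kappa R,R]$ be constants. Let $\mathcal A\subset\Mon$ be an event on which $r_{l-1}\leq R_l$ for all $l$ and $\sum_la_l/R_l\geq x$. Then, for every $\delta\in(0,\frac12]$,
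\[
P(\mathcal A)\leq2^{\,C_\delta\sqrt p/\kappa-(1-2\delta)x}.
\]
\end{lemma}

Finally, we need a way to remove very short steps. Given a $1$-smooth martingale and $\delta\in(0,1]$, let $\tau_0=0$. Let $\tau_j$ be the first $l>\tau_{j-1}$ with $\|\nu_l-\nu_{\tau_{j-1}}\|\geq\delta$, or $L$ if there is none. We call $(\nu_{\tau_j})_{j=0}^L$ the \emph{$\delta$-skeleton}. By optional sampling it is a $(1+\delta)$-smooth martingale with the same endpoints. On $\Mon$, its distances to $Y$ are nonincreasing. For some random $n$, its first $n$ increments have norm at least $\delta$, the next one has norm less than $\delta$, and the others vanish. We call $n$ the \emph{number of long steps}.

\section{Proofs}

We first deduce the results of the main text from Lemmas \ref{lem_core} and \ref{lem_event}. For martingales we may subtract $\nu_0$ from all the layers and from $Y$, and we may rescale. So we assume $\nu_0=0$ or $M=1$ when convenient. We often use that $x^2\leq ux+v$ implies $x\leq u+\sqrt v$, for $u,v\geq0$.

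\begin{proof}[Proof of Theorem \ref{thm_mean}]
Let $\nu_0=0$. Apply Lemma \ref{lem_core} with $W_l=D_l$, $z_l=\langle\nu_{l-1},D_l\rangle$ and $m=M$. Then $A=\E\sum_l|a_l|$ and $T\leq\tr\Sigma^{1/2}$. We have
\[
\E[a_l\mid\F_l]=\langle\Delta_l,D_l\rangle+\langle Y_{l-1}-\nu_{l-1},D_l\rangle ,
\]
and the last term has mean zero. Hence $\E\sum_la_l\leq B$. By \eqref{eq_a}, $|a_l|\leq a_l+(r_l^2-r_{l-1}^2)_+$, so $A\leq B+N$. The lemma gives $B^2\leq20MTB+16MTN$, and so $B\leq20MT+4\sqrt{MTN}$. By \eqref{eq_a} and the orthogonality of the increments, the left side of \eqref{eq_mean} equals $2\E\sum_la_l\leq2B$. This proves \eqref{eq_mean}.

Suppose that $N=0$. Since $\tr\Sigma^{1/2}\leq p\sqrt{\E\LOSS(0)}$, we obtain
\[
\E\LOSS(0)-\E\LOSS(L)\leq40M\sqrt{\E\LOSS(0)},
\]
which implies \eqref{eq_rmse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tail}]
Let $M=1$. On the event in question all $r_l\leq R$, and $\sum_la_l\geq u/2$ by \eqref{eq_a}. Apply Lemma \ref{lem_event} with $R_l=R$, $\kappa=1$, $\delta=\frac14$ and $x=u/(2R)$.
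\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_run}]
Let $M=1$ and $\nu_0=0$. Stop the martingale at the first layer that ends a monotone run and has norm at least $t$, if there is one. From now on $\bnu$ is the stopped martingale and $Y=\nu_L$. The event to be estimated is contained in the union, over integers $R>t$, of
\[
\mathcal E_R=\Mon\cap\{R-1\leq r_0<R\}.
\]
Since $\sqrt p\geq1$, factors depending only on $\varepsilon$ can be absorbed in $2^{C_\varepsilon\sqrt p}$. By summing a geometric series, it is therefore enough to show that
\begin{equation}\label{eq_shell}
P(\mathcal E_R)\leq2^{\,C_\varepsilon\sqrt p-(1-\varepsilon)R}.
\end{equation}
Let $k\geq2$ be an integer depending only on $\varepsilon$, to be chosen below, and let $\delta=1/k$. We may assume $R\geq2k$, since otherwise \eqref{eq_shell} is trivial.

Pass to the $\delta$-skeleton, keeping the event $\mathcal E_R$. The symbols $D_l,r_l,a_l$ now refer to the skeleton, and $n$ is its number of long steps. Put $n_0=8k^2R^2$. The skeleton is $2$-smooth and $\sum_l\|D_l\|^2\geq\delta^2n$, so Theorem \ref{thm_tail} gives
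\[
P(\mathcal E_R,\ n\geq n_0)\leq2^{\,C\sqrt p-R}.
\]

On $\mathcal E_R\cap\{n<n_0\}$, let $R_l$ be the smallest positive multiple of $\delta R$ that is at least $r_{l-1}$. The sequence $(R_l)$ is nonincreasing and takes values in $\{\delta R,2\delta R,\ldots,R\}$. It equals $\delta R$ for $l>n_0$, because the skeleton has reached $Y$ by time $n_0$. So there are at most $(n_0+1)^k$ possible sequences, and we split the event according to which one occurs.

For $v\in[r_l,r_{l-1}]$ we have $R_l\leq v+2+\delta R\leq v+2\delta R$. By \eqref{eq_a},
\[
\sum_l\frac{a_l}{R_l}\geq\sum_l\int_{r_l}^{r_{l-1}}\frac{v\,dv}{R_l}
\geq\int_0^{R-1}\frac{v\,dv}{v+2\delta R}\geq\lambda_\delta R,
\]
where $\lambda_\delta=1-\delta-2\delta\log(1+\frac1{2\delta})$ tends to $1$ as $\delta\to0$. Choose $k$ so large that $(1-2\delta)\lambda_\delta/(1+\delta)\geq1-\varepsilon/2$. Divide all lengths by $1+\delta$, and apply Lemma \ref{lem_event} with $\kappa=\delta$ to each piece. We obtain
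\[
P(\mathcal E_R,\ n<n_0)\leq(8k^2R^2+1)^k\,2^{\,kC_\delta\sqrt p-(1-\varepsilon/2)R}.
\]
The first factor is at most $C_\varepsilon2^{\varepsilon R/2}$, and \eqref{eq_shell} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_conc}]
For $j\leq l$, condition the inequality $a_j\geq\frac12\|D_j\|^2$ on $\F_l$. This gives $\langle\nu_l-\nu_{j-1},D_j\rangle\geq\frac12\|D_j\|^2$, that is, $\|\nu_l-\nu_j\|\leq\|\nu_l-\nu_{j-1}\|$. So every layer ends a monotone run, and the tail bound is Theorem \ref{thm_run}. Let $v=\E\|\nu_L-\nu_0\|^2$. Theorem \ref{thm_mean}, applied with $\nu_L$ as the response, gives $2v\leq40M\sqrt{pv}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_width}]
Orthogonality of the increments gives $V\leq L$. One fair unit step, with $Y=\nu_1$, gives $V\geq1$.

\medskip\noindent\emph{Width at least three.}
We have $\|\nu_L-\nu_0\|\leq r_0+r_L\leq2R$, and Theorem \ref{thm_mean} gives $V\leq40R\sqrt p$. For the lower bound let $k=\min\{\lfloor p/3\rfloor,\lfloor R^2/2\rfloor,L\}$. Run $k$ independent copies of Example \ref{ex_circle} one after another, in orthogonal subspaces. Give each of them the radius $r=R/\sqrt{2k}\geq1$ and $\lfloor L/k\rfloor$ steps, and let any remaining steps be zero. Squared errors add over the subspaces, so the network is monotone and $r_0=R$. Hence
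\[
V\geq c\min\{L,R\sqrt k\}\geq c\min\{L,R^2,R\sqrt p\},
\]
where we used $R\sqrt L\geq\min\{R^2,L\}$.

\medskip\noindent\emph{Width one.}
The set $I_l=\{y:|y-\nu_0|\geq\cdots\geq|y-\nu_l|\}$ is an $\F_l$-measurable interval that contains $Y$. If $D_{l+1}>0$, then $Y>\nu_l$ and so $\sup I_l>\nu_l$. The last event belongs to $\F_l$, so it holds almost surely wherever $P(D_{l+1}>0\mid\F_l)>0$. The same argument applies to negative steps. Wherever $P(D_{l+1}\neq0\mid\F_l)>0$, both signs have positive conditional probability, and therefore $\nu_l\in I_l$. Thus, almost surely, $l$ ends a monotone run whenever $D_{l+1}\neq0$. Considering the last nonzero step, we get $|\nu_L-\nu_0|\leq\rho+1$. Theorem \ref{thm_run} gives $V\leq C$, and the bound on $r_0$ has not been used.

\medskip\noindent\emph{Width two, lower bound.}
Identify $\R^2$ with $\mathbb C$, and let $n\leq L$ satisfy $4n3^n\leq R$. Put
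\[
\nu_0=0,\qquad\phi_l=\sum_{j=1}^l3^{-j}\xi_j,\qquad D_l=\xi_l\,ie^{i\phi_{l-1}}\quad(l\leq n),\qquad Y=Re^{i\phi_n},
\]
and let the later increments vanish. Since $\xi_l(\phi_n-\phi_{l-1})\in[3^{-l}/2,1/2]$, we have
\[
\langle Y,D_l\rangle=R\,\xi_l\sin(\phi_n-\phi_{l-1})\geq R3^{-l}/4\geq n .
\]
Also $\langle\nu_{l-1},D_l\rangle\leq n-1$, so $a_l\geq1$ for $l\le n$, and the network is monotone. Hence $V\geq n$. Together with $V\geq1$, this gives $V\geq c\min\{L,\log R\}$.

\medskip\noindent\emph{Width two, upper bound.}
Replace $\bnu$ by its $1$-skeleton, continued as a constant after time $L$, and let $n$ be the number of long steps. Since $\E\|\nu_L-\nu_0\|^2\leq4\E n+1$, it suffices to prove $\E n\leq C\log R$. Define
\[
K_j=\{y\in\R^2:\langle y-\nu_{l-1},D_l\rangle\geq\tfrac14\text{ for all }1\leq l\leq j\}\quad\text{if } n\geq j,
\]
and $K_j=\emptyset$ if $n<j$. Put
\[
f(y)=\max\{24,\|y\|\}^{-3},\qquad\Phi_j=\int_{K_j}f(y-\nu_j)\,dy .
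\]
Then $\Phi_0$ is a finite constant. If $n\geq j$, then $K_j$ contains the disc of radius $\frac18$ about $Y$, so $\Phi_j\geq cR^{-3}$. We claim that
\begin{equation}\label{eq_pot}
\E[\Phi_{j+1}\mid\F_j]\leq(1-c)\Phi_j .
\end{equation}
This implies $P(n\geq j)\leq CR^3(1-c)^j$, and hence $\E n\leq C\log R$.

To prove \eqref{eq_pot}, condition on $\F_j$, assume $n\geq j$, and move the origin to $\nu_j$. Write $K=K_j$ and $D=D_{j+1}$. Under its conditional law, $D$ has mean zero and norm at most $2$. By monotonicity, almost surely some $y\in K$ satisfies $\langle y,D\rangle\geq0$. For $y\in K$, let $q(y)$ be the conditional probability that $y\notin K_{j+1}$. Then
\begin{equation}\label{eq_balance}
\tfrac14(1-q(y))\leq\E\langle y,D\rangle_+=\E\langle y,D\rangle_-\leq2\|y\|\,q(y).
\end{equation}
For $y\neq0$ put $w=\langle y,D\rangle_+/\|y\|\leq2$. Since $\|y-D\|\geq\|y\|-w$, we have
\[
f(y-D)\leq(1-w/24)^{-3}f(y)\leq(1+w/6)f(y).
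\]
By \eqref{eq_balance}, $\E w\leq2q(y)$, and so
\[
\E\bigl[f(y-D)\ind\{y\in K_{j+1}\}\bigr]\leq\bigl(1-\tfrac23q(y)\bigr)f(y).
\]
It remains to show that $\int q\,d\mu\geq c$, where $\mu$ is the probability measure on $K$ with density proportional to $f$.

The change of variables $v=sy$ shows that $\mu$ is the law of $v/s$ when $(v,s)$ is uniform on the convex body
\[
\mathcal C=\operatorname{cl}\bigl\{(v,s)\in\R^2\times\R:\ 0<s\leq\tfrac1{24},\ \|v\|\leq1,\ v/s\in K\bigr\}.
\]
For $z\in\mathcal C$, the set $\mathcal C_z=\frac34z+\frac14\mathcal C$ lies in $\mathcal C$ and has $\frac1{64}$ of its volume. We distinguish two cases.

Suppose first that some $y_0\in K$ has $\|y_0\|\leq24$. Take $z=(y_0/24,1/24)$. On $\mathcal C_z$ we have $s\geq\frac1{32}$, so $\mu(\|y\|\leq32)\geq\frac1{64}$. For $\|y\|\leq32$, \eqref{eq_balance} gives $q(y)\geq\frac1{257}$. This settles the first case.

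Suppose now that $\|y\|>24$ on $K$. After a rotation, the closure of $\{y/\|y\|:y\in K\}$ is an arc $\{(\cos t,\sin t):|t|\leq\beta\}$ with $0<\beta\leq\pi/2$. The projection of $\mathcal C$ to the $v$-plane lies in the sector of the unit disc spanned by this arc. It also contains the arc, because $(y,1)/\|y\|\in\mathcal C$ for $y\in K$. Write $D=\|D\|(\sin\psi,\pm\cos\psi)$ with $|\psi|\leq\pi/2$, taking $\psi=0$ if $D=0$. Then
\[
\langle(\cos t,\sin t),D\rangle=\|D\|\sin(\psi\pm t).
\]
This is nonnegative somewhere on the arc, so $\psi\geq-\beta$. Let $\mathcal S=\{\psi\leq\beta/2\}\cup\{\|D\|<1\}$. The first coordinate of $D$ has mean zero, which gives
\[
(1-P(\mathcal S))\sin(\beta/2)\leq2P(\mathcal S)\sin\beta\leq4P(\mathcal S)\sin(\beta/2).
\]
Hence $P(\mathcal S)\geq\frac15$.

We check that $\mu(K\setminus K_{j+1})\geq\frac1{64}$ on $\mathcal S$. If $\|D\|<1$, then $K_{j+1}$ is empty. Otherwise $-\beta\leq\psi\leq\beta/2$, and we consider the linear form $(v,s)\mapsto\langle v,D\rangle/\|D\|$. It is at most $3\sin(\beta/2)$ on $\mathcal C$, because $-\pi\leq\psi\pm t\leq3\beta/2$ and $\sin u\leq3\sin(u/3)$ on $[0,\pi]$. It equals $-\sin(\beta/2)$ at some $z\in\mathcal C$, because $\psi\pm t=-\beta/2$ has a solution with $|t|\leq\beta$. So the form is nonpositive on $\mathcal C_z$, and the corresponding points $v/s$ lie outside $K_{j+1}$. By Fubini's theorem, $\int q\,d\mu\geq\frac1{320}$. This proves \eqref{eq_pot}.
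\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_layers}]
In a calibrated network $\Delta_l=D_l$. Let $W_l$ be a nonnegative $\F_l$-measurable multiple of $D_l$ with $\|W_l\|\leq m$, and let $z_l=\langle\nu_{l-1},W_l\rangle$. Then $\langle Y,W_l\rangle-z_l$ is nonnegative, and its conditional mean given $\F_l$ is $\langle D_l,W_l\rangle$. So $A=B$ in Lemma \ref{lem_core}, and $B\leq20mT$.

For (i), take $W_l=D_l/\|D_l\|$, with $W_l=0$ if $D_l=0$. Then $B=\E\sum_l\|D_l\|$, $m=1$ and $T\leq\tr\Sigma^{1/2}$. For (ii), take $W_l=D_l\ind\{\|D_l\|\leq\eta\}$. Then $B$ is the quantity to be bounded, $m=\eta$ and $T\leq\sqrt{pB}$. Hence $B\leq400p\eta^2$.

By (ii), the expected number of increments with norm in $(2^{-j-1}M,2^{-j}M]$ is at most $1600p$. Summing over $0\leq j<\lceil\log_2(M/\eta)\rceil$ gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_stop}]
Let $\mathcal B=\{r_L^2<\frac34r_0^2\}$. On $\mathcal B$ we have $r_0^2-r_L^2\geq R^2/16$, so $P(\mathcal B)\leq2^{C\sqrt p-R/(64M)}$ by Theorem \ref{thm_tail}. Let $l\geq2$. Outside $\mathcal B$,
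\[
\gamma^{(l)}-\gamma^{(1)}\leq\Bigl(\frac4{3\sqrt2}-1\Bigr)\frac1{r_0^2}\leq-\frac1{18R^2}.
\]
On $\mathcal B$ the same difference is at most $\eta^{-2}-R^{-2}$. Therefore
\[
0\leq\E\bigl[\gamma^{(\tau)}-\gamma^{(1)}\bigr]\leq\frac{P(\mathcal B)}{\eta^2}-\frac{P(\tau>1)}{18R^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_relu}]
Translate the path into the nonnegative orthant, and take $A^{(l)}=I$ and $b^{(l)}=D_l$.
\end{proof}

We now prove the results stated in appendices \ref{app_weak} and \ref{app_tools}. None of these proofs uses the preceding ones.

\begin{proof}[Proof of Theorem \ref{thm_weak}]
\emph{Upper bound.} For $s<t$ we have
\begin{equation}\label{eq_cross}
|\nu_t-\nu_s|\leq r_s-r_t+1 .
\end{equation}
Indeed, if $Y$ is not strictly between $\nu_s$ and $\nu_t$, the left side equals $r_s-r_t$. Otherwise it equals $r_s+r_t$. In that case $Y$ lies between $\nu_{l-1}$ and $\nu_l$ for some $l\in(s,t]$, so $2r_t\leq r_{l-1}+r_l\leq1$.

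The increments are orthogonal, because $\E[D_t\nu_s]=0$ for $s<t$. Split $[0,L]$ into $\lceil L/h\rceil$ blocks of length at most $h=\lceil L^{1/3}\rceil$. On a block $[s,t]$ we have $0\leq r_s-r_t\leq h$, so \eqref{eq_cross} gives $(\nu_t-\nu_s)^2\leq2h(r_s-r_t)+2$. Summing over the blocks, we find that $v=\E(\nu_L-\nu_0)^2$ satisfies
\[
v\leq2h\,\E[r_0-r_L]+2\lceil L/h\rceil\leq2h\sqrt v+2\lceil L/h\rceil .
\]
Hence $v\leq CL^{2/3}$.

\medskip\noindent\emph{Lower bound.} For $L<8$ one fair step suffices. Let $L\geq8$, $R=\lfloor L^{1/3}\rfloor$ and $n=L+R$. We define a weighted sum of laws of pairs $(\bnu,Y)$ with integer-valued paths. Each of them is monotone and $1$-smooth. After normalization the sum is the law of a weak martingale, provided that for all $s<t$ and $x\in\mathbb Z$ the weighted \emph{defects}
\[
\E\bigl[(\nu_t-\nu_s)\ind\{\nu_s=x\}\bigr]
\]
add up to zero.

The first law has weight $1$. Let $U$ be uniform on the $n$ integers $-R+1,\ldots,L$, independent of $\xi$, and put
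\[
\nu_l=\xi\min\{(l-U)_+,R\},\qquad Y=\xi R .
\]
For $0<x<R$, we have $\nu_s=x$ exactly when $\xi=1$ and $U=s-x$. So the defect at $x$ is
\[
d_x=\frac{\min\{t-s,R-x\}}{2n},
\]
and the defect at $-x$ is $-d_x$. The defect vanishes at $\pm R$, where the path has stopped, and at $0$, by symmetry.

Next, for every $0<x<R$ and every $j\in\{-x,\ldots,x-1\}$, add the following law with weight $2(R-x)/n$. The response is $Y=j+\frac12$, and $\nu_0$ is uniform on $\{j,j+1\}$. A residue class modulo $R-x$ is chosen uniformly and independently. At the times in that class the state is resampled uniformly from $\{j,j+1\}$, and at other times it does not move. The interval $(s,t]$ contains a resampling time with probability $\min\{t-s,R-x\}/(R-x)$. The defect at $j$ is one quarter of this probability. So the weighted defect is $d_x$ at $j$, and likewise $-d_x$ at $j+1$.

The sum over $j$ telescopes to $d_x$ at $-x$ and $-d_x$ at $x$. Thus all the defects cancel. The added laws have total weight
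\[
\frac4n\sum_{x=1}^{R-1}x(R-x)\leq\frac{2R^3}{3n}\leq1 .
\]
So the first law has probability at least $\frac12$ after normalization. Under it, $|\nu_L-\nu_0|=R$ whenever $0\leq U\leq L-R$, which has probability at least $\frac12$. Hence $\E(\nu_L-\nu_0)^2\geq R^2/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_core}]
Fix $\eta>0$ and put $b_l=\langle\Delta_l,W_l\rangle$,
\[
S_l=\eta^2I+\sum_{j=l}^L\ind\{W_j\neq0\}\Delta_j\Delta_j^\top,\qquad
u_l=\ind\{W_l\neq0\}\,\Delta_l^\top S_l^{-1/2}\Delta_l .
\]
Concavity gives $\tr S_{l+1}^{1/2}\leq\tr S_l^{1/2}-\frac12u_l$. Summing over $l$, we get
\[
\sum_lu_l\leq2\bigl(\tr S_1^{1/2}-p\eta\bigr)\leq2\tr(S_1-\eta^2I)^{1/2}.
\]
By Jensen's inequality,
\begin{equation}\label{eq_u}
\E\sum_lu_l\leq2T .
\end{equation}

Let $H_l=(\sum_{j>l}\langle\Delta_j,W_l\rangle^2)^{1/2}$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq_cs}
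b_l^2\leq u_l\,W_l^\top S_l^{1/2}W_l\leq mu_l\,(W_l^\top S_lW_l)^{1/2}\leq mu_l\,(m\eta+|b_l|+H_l).
\end{equation}
For fixed $l$, the sequence $f_j=\langle Y_j,W_l\rangle-z_l$, $l\leq j\leq L$, is a martingale, and $H_l^2$ is the sum of its squared increments. Let $\alpha_l=\E[\,|\langle Y,W_l\rangle-z_l|\mid\F_l]$, so that $\E[\,|f_L|\mid\F_l]\leq\alpha_l$. On $\{\alpha_l=0\}$ we have $H_l=0$ almost surely. For $F\in\F_l$ contained in $\{\alpha_l>0\}$, apply \eqref{eq_burk} with $\lambda=4$ to the martingale $\ind_Ff_j/\alpha_l$. It gives $P(F,\ H_l>4\alpha_l)\leq\frac12P(F)$. Thus $P(H_l\leq4\alpha_l\mid\F_l)\geq\frac12$.

Since $b_l$ and $\alpha_l$ are $\F_l$-measurable, \eqref{eq_cs} now yields
\[
\frac{b_l^2}{m\eta+|b_l|+4\alpha_l}\leq2m\,\E[u_l\mid\F_l].
\]
By the Cauchy--Schwarz inequality and \eqref{eq_u},
\[
B^2\leq\Bigl(\E\sum_l\frac{b_l^2}{m\eta+|b_l|+4\alpha_l}\Bigr)(Lm\eta+B+4A)\leq4mT(Lm\eta+B+4A).
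\]
Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_event}]
Assume $\nu_0=0$ and $P(\mathcal A)>0$, and let $Q=P(\,\cdot\mid\mathcal A)$. Under $Q$ we have $\|Y\|\leq R$ and $0\leq a_l/R_l\leq1$. Apply Lemma \ref{lem_core} under $Q$, with $W_l=D_l/R_l$ and $z_l=\langle\nu_{l-1},W_l\rangle$. Here $m=1/(\kappa R)$, $T\leq R\sqrt p$, and $A=\E_Q\sum_la_l/R_l\geq x$. Writing $\theta=\sqrt p/\kappa$, we obtain
\begin{equation}\label{eq_B}
B\leq4\theta+4\sqrt{\theta A}.
\end{equation}

Let $h_l$ be an $\F_{l-1}$-measurable version of $\E_Q[(Y-\nu_{l-1})/R_l\mid\F_{l-1}]$ that has norm at most $1$ everywhere. Put $\zeta_l=\langle h_l,D_l\rangle\in[-1,1]$ and $b_l=\langle\Delta_l,W_l\rangle$, with $\Delta_l$ computed under $Q$. Then, $Q$-almost surely,
\[
\alpha_l:=\E_Q[a_l/R_l\mid\F_l]=b_l+\zeta_l\geq0 .
\]
Consequently $(\zeta_l)_+\geq\alpha_l-|b_l|$ and $(\zeta_l)_-\leq|b_l|$.

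Under $P$ the $\zeta_l$ are martingale differences. So the positive variable $\Pi=\prod_l(1+(1-\delta)\zeta_l)$ has $\E_P\Pi=1$, and
\[
\E_Q\log_2\Pi\leq\log_2\E_Q\Pi\leq\log_2\frac1{P(\mathcal A)} .
\]
By concavity of the logarithm, every $\zeta\in[-1,1]$ satisfies
\[
\log_2(1+(1-\delta)\zeta)\geq(1-\delta)\zeta_+-\log_2(1/\delta)\,\zeta_- .
\]
Combining these estimates, we get
\[
\log_2\frac1{P(\mathcal A)}\geq(1-\delta)A-\log_2(2/\delta)\,B .
\]
By \eqref{eq_B} and the arithmetic-geometric mean inequality, $\log_2(2/\delta)B\leq\delta A+C_\delta\theta$. The right side is therefore at least $(1-2\delta)x-C_\delta\theta$, which proves the lemma.
\end{proof}

\end{document}
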